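# A Short Proof of the FPTAS for the Knapsack Problem with Weakly Chordal Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the knapsack problem with conflict graph, the packed items must form an independent set of a given graph. Pferschy and Schauer solved this problem in time polynomial in the total profit and in the size of a given list of all potential maximal cliques. They deduced an FPTAS for weakly chordal conflict graphs.

We give a short proof of both results, with smaller running times and without the list. Our dynamic program keeps one knapsack table for each set in a family of connected vertex sets, called pieces. It rests on a single lemma: every maximal way of breaking a piece into smaller pieces is given by an explicit formula in two pieces. For weakly chordal graphs the proof is self-contained and uses no triangulations, tree-decompositions or potential maximal cliques.

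*Keywords:* knapsack problem, conflict graph, weakly chordal graph, minimal separator, dynamic programming

*2010 MSC:* 90C27, 05C85

## 1. Introduction

The 0-1 knapsack problem asks for a most profitable selection from $n$ items with profits $p_j$ and weights $w_j$, subject to a capacity $c$. Suppose that certain pairs of items may not be packed together. These pairs form the edges of a graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and $|E|=m$, and we arrive at the *knapsack problem with conflict graph*:

$$
(KCG)\qquad \max\Big\{\sum_{j=1}^n p_jx_j \;\Big|\; \sum_{j=1}^n w_jx_j\le c,\quad x_i+x_j\le 1\ \ \forall\,(i,j)\in E,\quad x\in\{0,1\}^n\Big\}.
$$

Since $KCG$ contains the independent set problem, approximation schemes can be expected only for special graph classes. Pferschy and Schauer [12] gave an FPTAS for chordal graphs and for graphs of bounded treewidth. In [13] they extended the chordal case to weakly chordal graphs, by means of an exact algorithm that receives the list $\Pi$ of all potential maximal cliques of $G$ [13, Theorem 5 and Corollaries 6, 7].

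That proof has several layers. From Fomin and Villanger [8] and Lokshtanov et al. [11] it takes the existence of a minimal triangulation and a special tree-decomposition adapted to the unknown solution. It searches for this decomposition with a recursion in four arguments under six side conditions. Finally, it obtains $\Pi$ from the results of Berry et al. [2] and Bouchitté and Todinca [3, 4]. Later work on independent sets, such as Grzesik et al. [9], Chudnovsky et al. [5] and Abrishami et al. [1], is also built on potential maximal cliques.

We replace these layers by a direct argument. This paper contains the following results, where $P$ is the total profit.

1. In Section 2 we solve $KCG$ on an arbitrary graph in time $O(b^3P^2)$, where $b$ is the number of *pieces* defined in Section 1.1. A weakly chordal graph has $O(n(n+m))$ pieces, and the FPTAS follows. This section relies on no outside result.
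2. In Section 3 we show that $b=O(n|\Pi|)$, which gives the general theorem of [13]. The only outside fact needed is Dirac's theorem on simplicial vertices.
3. Section 3.1 covers the variant with a partial list of potential maximal cliques, which [13, Remark 2] applies to $P_5$-free graphs. As in [13], the list itself has to be taken from the literature.

Table 1 compares the running times.

| conflict graph | Pferschy and Schauer [13] | this paper |
|---|---|---|
| arbitrary | $O(\lvert\Pi\rvert^3n^4P^2)$, $\Pi$ given | $O(\lvert\Pi\rvert^3n^3P^2)$, $\Pi$ not given |
| weakly chordal | $O(n^{22}m^4P^2)$ | $O(n^3(n+m)^3P^2)$ |

Table 1: Exact algorithms for $KCG$.

The closest earlier work is that of Bouchitté and Todinca [3, 4]. Apart from single vertices and the components of $G$, our pieces are their full components of minimal separators. The *links* in the proof of Lemma 1 are modelled on their characterization of potential maximal cliques. Examining a pair whose link appears last also goes back to [4], where potential maximal cliques are built up vertex by vertex along a chain of induced subgraphs. We were further guided by Farber's bound [7] on the number of maximal independent sets in $2K_2$-free graphs. What we believe to be new is the closed formula (3), which makes that construction unnecessary, and the resulting recursion, in which no separator vertex has to be remembered.

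### 1.1. Basic Definitions

Profits are positive integers, while weights and the capacity are nonnegative integers. We write $p(X)$ and $w(X)$ for the profit and weight of $X\subseteq V$ and put $P=p(V)$. Arithmetic operations have unit cost.

**Definition.** *Neighborhoods and components*

$N(X)$ is the set of vertices outside $X$ that have a neighbor in $X$, and $N[X]=X\cup N(X)$. A set $X$ is *connected* if it is nonempty and induces a connected subgraph. The *components* of $X$ are its maximal connected subsets.

For any $A\subseteq V$ we clearly have:

$$
\text{if } K \text{ is connected and } K\cap N(A)=\emptyset,\ \text{ then } K\subseteq A \ \text{ or } \ K\cap N[A]=\emptyset. \tag{1}
$$

**Definition.** *Piece*

A *piece* is a set that consists of a single vertex or is a component of $V\setminus N[Y]$, where $Y$ is connected or empty. In the second case we say that $Y$ *defines* the piece. The number of pieces is denoted by $b$.

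Note that $b\ge n$ and that the components of $V$ are pieces. If $Y$ defines $C$, then $N(C)\subseteq N(Y)$.

**Definition.** *Split*

A *split* of a piece $C$ is a proper subset of $C$ all of whose components are pieces. It is *maximal* if no other split of $C$ contains it.

**Definition.** *Weakly chordal graph*

$G$ is *weakly chordal* if neither $G$ nor its complement has an induced cycle on five or more vertices.

## 2. Weakly chordal conflict graphs

We first develop an algorithm for arbitrary conflict graphs. Weak chordality enters only at the end of the section, where the pieces are counted.

For $X\subseteq V$ let $f_X(q)$ be the least weight of an independent subset of $X$ with profit exactly $q$, or $\infty$ if there is none. The optimal value of $KCG$ is the largest $q$ with $f_V(q)\le c$. For a single vertex $v$, the only finite entries are $f_{\{v\}}(0)=0$ and $f_{\{v\}}(p_v)=w_v$. Independent sets in different components can be chosen separately. So if $X$ has components $X_1,\dots,X_r$, then

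$$
f_X=f_{X_1}*\dots*f_{X_r},\qquad\text{where}\quad (f*g)(q)=\min_{0\le q'\le q}\{f(q')+g(q-q')\}. \tag{2}
$$

It remains to compute $f_C$ for a piece $C$ with $|C|\ge2$. Every independent subset of $C$ is a split, because its components are single vertices and $C$ contains an edge. Hence it suffices to find the maximal splits of $C$.

For pieces $K$ and $A$, let $R(C,K,A)$ be the union of $K$ and all those components of $C\setminus(N[K]\cup N(A))$ that contain a vertex smaller than $\min K$. Put

$$
U(C,K,A)=C\setminus N\big(R(C,K,A)\big). \tag{3}
$$

The recursion, with the minimum taken entry by entry, is

$$
f_C=\min\big\{\,f_{U(C,K,A)} \;\big|\; K,A \text{ are pieces and } U(C,K,A)\text{ is a split of } C\,\big\}. \tag{4}
$$

**Lemma 1.** *Let $C$ be a piece with $|C|\ge2$. Every maximal split $U$ of $C$ equals $U(C,K,A)$ for some pieces $K$ and $A$.*

**Proof.** Let $K_0$ be a set that defines $C$, and let $K_1,\dots,K_r$ be the components of $U$, numbered so that $\min K_1<\dots<\min K_r$. Put
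$$S=N(C),\qquad Z=C\setminus U\neq\emptyset,\qquad \Omega=S\cup Z.$$
The sets $K_0,\dots,K_r,\Omega$ are pairwise disjoint, and no edge joins two different sets $K_i$.

For $0\le t\le r$, call $x,y\in\Omega$ *$t$-linked* if they are adjacent or both lie in $N(K_i)$ for some $i\le t$. We allow $x=y$, so a vertex is $t$-linked to itself exactly if it has a neighbor in $K_0\cup\dots\cup K_t$. All pairs in $S$ are $0$-linked, since $S\subseteq N(K_0)$. No vertex of $Z$ is $0$-linked to itself.

*Step 1: An unlinked pair yields a piece.* Suppose that $x,y\in\Omega$ are not $t$-linked. Let $Y$ consist of $y$ and all $K_i$ with $i\le t$ and $y\in N(K_i)$. Then $Y$ is connected, and $N(Y)$ is disjoint from $K_0,\dots,K_t$. A vertex of $\Omega\setminus\{y\}$ lies in $N(Y)$ exactly if it is $t$-linked to $y$.

If $x=y$, then $Y=\{x\}$ and we put $A=Y$. If $x\ne y$, then $x\notin N[Y]$ and we let $A$ be the component of $V\setminus N[Y]$ that contains $x$. In both cases $A$ is a piece containing $x$, and

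- (a) $N(A)$ is disjoint from $K_0,\dots,K_t$;
- (b) $N(A)$ contains every $z\in\Omega$ that is $t$-linked to both $x$ and $y$.

Property (a) holds because $N(A)\subseteq N(Y)$. For (b), note that $z\ne y$, since $y$ is not $t$-linked to $x$. Thus $z\in N(Y)$ and so $z\notin A$. Moreover, $z$ is adjacent to $x$ or has a neighbor in some $K_i$ with $i\le t$ and $x\in N(K_i)$. Such a $K_i$ lies in $A$ by (a) and (1). Hence $z\in N(A)$.

*Step 2: All pairs in $\Omega$ are $r$-linked.* Otherwise choose a pair $x,y$ that is not $r$-linked, with $y\in S$ if possible. Then $y$ is $r$-linked to every vertex of $S$: through $K_0$ if $y\in S$, and by the choice of the pair if $y\notin S$. In particular, $x\in Z$.

Take $Y$ and $A$ from Step 1 with $t=r$. We claim that $A$ is a proper subset of $C$. This is clear for $x=y$. For $x\ne y$, the connected set $A$ contains $x\in C$ and avoids $N[Y]\supseteq S$, so $A\subseteq C$. It also avoids $N[y]$, which meets $C$, so $A\ne C$.

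By (a) and (1), the components of $U\cup A$ are $A$ and those of $K_1,\dots,K_r$ that do not lie in $A$. They are pieces different from $C$. As $C$ is connected, $U\cup A\neq C$, so $U\cup A$ is a split. It contains $x\notin U$, which contradicts the maximality of $U$.

*Step 3: The last link determines $U$.* Let $t$ be the least index such that all pairs in $\Omega$ are $t$-linked. Since $Z\ne\emptyset$, we have $t\ge1$. Put $K=K_t$ and choose a pair $x,y$ that is not $(t-1)$-linked. Then $x,y\in N(K)$. Let $A$ be the piece that Step 1 provides for this pair and the index $t-1$.

A vertex of $Z\setminus N(K)$ is $t$-linked to $x$ and to $y$ without the help of $K$. It is therefore $(t-1)$-linked to both, and lies in $N(A)$ by (b). Consequently, the set
$$W=C\setminus(N[K]\cup N(A))$$
is contained in $U\setminus K$. By (a), it contains $K_1,\dots,K_{t-1}$. So the components of $W$ are $K_1,\dots,K_{t-1}$ and certain subsets of $K_{t+1},\dots,K_r$. Each of the former contains a vertex smaller than $\min K$, and none of the latter does. Thus
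$$R(C,K,A)=K_1\cup\dots\cup K_t .$$
Every vertex of $Z$ has a neighbor in this set, because it is $t$-linked to itself but not $0$-linked to itself. No vertex of $U$ lies in the neighborhood of this set. Hence $U(C,K,A)=C\setminus Z=U$. □

**Lemma 2.** *Recursion (4) holds for every piece $C$ with $|C|\ge2$.*

**Proof.** "$\le$": Every split is a subset of $C$.

"$\ge$": An independent subset of $C$ is a split, so it is contained in a maximal split. By Lemma 1, this maximal split occurs on the right-hand side. □

**Theorem 3.** *On a conflict graph with $b$ pieces, $KCG$ can be solved exactly in time $O(b^3P^2)$. For $0<\varepsilon<1$, a $(1-\varepsilon)$-approximate solution can be found in time $O(b^3n^4/\varepsilon^2)$.*

**Proof.** We first list the pieces by the closure procedure of Berry et al. [2]. Start with the components of $V$ and of $V\setminus N[v]$ for all $v\in V$. For every listed set $C$ and every $y\in N(C)$, add the components of $C\setminus N(y)$. At the end add all single vertices.

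If $Y$ defines $C$, then $Y\cup\{y\}$ is connected and defines the added sets. So only pieces are listed. Conversely, let $B$ be defined by $Y$ with $|Y|\ge2$, and choose $y\in Y$ such that $Y'=Y\setminus\{y\}$ is connected. Then $B$ is a component of $C\setminus N(y)$ for some piece $C$ defined by $Y'$, and either $y\in N(C)$ or $B=C$. By induction on $|Y|$, all pieces are listed. If they are stored as sorted lists in a trie, this takes time $O(bn(n+m))$.

Now compute the tables $f_C$ in increasing order of $|C|$ by (4), evaluating the table of each split by (2). Then obtain $f_V$ from (2), and an optimal solution by backtracking.

There are at most $b^3$ triples $(C,K,A)$. For each of them, $O(n+m)$ time suffices to compute (3) and to test whether it is a split. The table of a piece $X$ has $p(X)+1\le2p(X)$ entries, so the convolutions for one split take time $O(P^2)$ in total. Since $P\ge n$ and $b\geq n$, the overall time is $O(b^3P^2)$.

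For the approximation we scale the profits as in Ibarra and Kim [10]. Let $p_{\max}$ be the largest profit of an item of weight at most $c$. (If there is no such item, the empty set is optimal.) Put
$$\delta=\varepsilon p_{\max}/n,\qquad p'_j=\lceil\min\{p_j,p_{\max}\}/\delta\rceil .$$
The new profits are positive integers with sum $O(n^2/\varepsilon)$. Every feasible set $I$ satisfies $p(I)\le\delta p'(I)\le p(I)+\varepsilon p_{\max}$. If $I'$ is optimal for $p'$ and $I^*$ is optimal for $p$, then
$$p(I')\ge\delta p'(I')-\varepsilon p_{\max}\ge\delta p'(I^*)-\varepsilon p_{\max}\ge(1-\varepsilon)\,p(I^*),$$
because $p(I^*)\ge p_{\max}$. □

We now count the pieces of a weakly chordal graph. Bouchitté and Todinca [3] proved that such a graph has $O(n^2)$ minimal separators. The direct argument below follows Chudnovsky et al. [5, Lemma 3.2] and Abrishami et al. [1, Lemmas 3.2, 3.3].

**Lemma 4.** *In a weakly chordal graph, every piece $C$ with $|C|\ge 2$ is defined by a set of at most two vertices. Hence $b=O(n(n+m))$.*

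**Proof.** Let $Y$ be a smallest set that defines $C$, and suppose that $|Y|\ge3$. Call $y\in Y$ *removable* if $Y\setminus\{y\}$ is connected. For removable $y$ there is a vertex $s_y\in N(C)$ whose only neighbor in $Y$ is $y$, since otherwise $Y\setminus\{y\}$ would define $C$.

Let $y,y'$ be distinct removable vertices. Take a shortest $y$–$y'$ path in $Y$ and a shortest $s_y$–$s_{y'}$ path in $C\cup\{s_y,s_{y'}\}$. Together with the edges $(y,s_y)$ and $(y',s_{y'})$ they form an induced cycle. This cycle has at most four vertices, so $(y,y')$ and $(s_y,s_{y'})$ are edges.

Two vertices at maximum distance in $G[Y]$ are removable and hence adjacent. So $Y$ is a clique, and all its vertices are removable. Any three of them, together with their vertices $s_y$, induce two triangles joined by a perfect matching. This is the complement of a cycle on six vertices, a contradiction.

Finally, there are $1+n+m$ sets of size at most two that are connected or empty. Each of them defines at most $n$ pieces. □

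**Corollary 5.** *On weakly chordal conflict graphs, $KCG$ can be solved in time $O(n^3(n+m)^3P^2)$, and it admits an FPTAS.*

**Remark 1.** Let $C$ be a piece defined by $Y$ with $N(C)\ne\emptyset$. Every vertex of $N(C)$ has neighbors in both $C$ and $Y$, so $N(C)$ is a minimal separator. A graph with $s$ minimal separators therefore has $b\le n(s+2)$. Thus Theorem 3 gives an FPTAS for every graph class with polynomially many minimal separators.

## 3. Potential maximal cliques

In this section we express the running time in the parameter used in [13]. The algorithm stays the same.

A graph is *chordal* if it has no induced cycle on four or more vertices. A *triangulation* of $G$ is a chordal supergraph on the same vertex set, and its additional edges are *fill edges*. A *potential maximal clique* is a maximal clique of an inclusion-minimal triangulation, and $\Pi$ is the set of all of them.

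A vertex is *simplicial* if its neighbors form a clique. By a theorem of Dirac [6], a chordal graph is complete or has two nonadjacent simplicial vertices. We need two well-known facts.

**Lemma 6.** *Let $H$ be chordal, let $X$ be connected in $H$, and let $S\subseteq N_H(X)$.*

*(i) If $S\subseteq N_H(Y)$ for a connected set $Y$ disjoint from $N_H[X]$, then $S$ is a clique.*

*(ii) If $S$ is a clique, then some vertex of $X$ is adjacent to all of $S$.*

**Proof.** (i) Otherwise join two nonadjacent vertices of $S$ by shortest paths through $X$ and through $Y$. This gives an induced cycle on at least four vertices.

(ii) Replace $X$ by a minimal connected subset with $S\subseteq N_H(X)$. Since $S$ is a clique, $H[X\cup S]$ has a simplicial vertex $v\in X$. If $|X|\ge2$, a neighbor of $v$ in $X$ is adjacent to all other neighbors of $v$ in $X\cup S$. Then $v$ could be removed from $X$. Hence $|X|=1$. □

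**Theorem 7.** *On every conflict graph, $KCG$ can be solved in time $O(|\Pi|^3n^3P^2)$. The list $\Pi$ need not be given.*

**Proof.** By Theorem 3, it suffices to show that $b\le n(|\Pi|+2)$. At most $2n$ pieces are single vertices or components of $V$. We show that every other piece $C$ is a component of $V\setminus\Omega$ for some $\Omega\in\Pi$.

Let the connected set $Y$ define $C$. Turn both $N[C]$ and $V\setminus C$ into cliques. The resulting graph is chordal, because the vertices of $N(C)$ are adjacent to all others and their removal leaves two cliques with no edge between them. It therefore contains a minimal triangulation $H$ of $G$, and $H$ has no edge between $C$ and $Y$.

By Lemma 6, $N(C)\cup\{v\}$ is a clique of $H$ for some $v\in Y$. Extend it to a maximal clique $\Omega$ of $H$. Then $\Omega\in\Pi$, and $\Omega$ avoids $C$ because it contains $v$. As $N(C)\subseteq\Omega$, the set $C$ is a component of $V\setminus\Omega$. □

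### 3.1. Partial Lists

A $P_5$-free graph, that is, a graph with no induced path on five vertices, may have exponentially many pieces. For this class, [13, Remark 2] uses the partial list of potential maximal cliques from [11]. A recursion of the same shape as (4) handles this situation too.

Call a family $\mathcal F$ of vertex sets *sufficient* if for every maximal independent set $I$ there is a triangulation of $G$ that has no fill edge incident to $I$ and whose maximal cliques all belong to $\mathcal F$.

**Theorem 8.** *Given a sufficient family $\mathcal F$, $KCG$ can be solved in time polynomial in $n$, $|\mathcal F|$ and $P$.*

**Proof.** Add $\emptyset$ and all sets $N(v)$ to $\mathcal F$. Let $\mathcal C$ consist of the single vertices and the components of $V\setminus X$ for $X\in\mathcal F$. Put $g_{\{v\}}=f_{\{v\}}$. For larger $C\in\mathcal C$, let $g_C$ be the minimum, over all $X\in\mathcal F$ that meet $C$ and for which all components of $C\setminus X$ lie in $\mathcal C$, of the convolution of the tables $g$ of these components. This takes polynomial time, and every finite entry of $g_C$ is attained by an independent subset of $C$.

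Extend an optimal solution $J$ to a maximal independent set $I$, and let $H$ be the corresponding triangulation. Call $C\in\mathcal C$ *good* if $|C|=1$ or $N(C)$ is a clique of $H$ disjoint from $I$. The components of $V$ are good. So it suffices to prove $g_C(p(J\cap C))\le w(J\cap C)$ for all good $C$. By induction, we only have to find, for good $C$ with $|C|\ge2$, a set $X\in\mathcal F$ that meets $C$, avoids $I\cap C$, and leaves only good components in $C\setminus X$.

By Lemma 6(ii), some maximal clique $\Omega$ of $H$ contains $N(C)$ and meets $C$. If $\Omega$ avoids $I\cap C$, take $X=\Omega$. Each component of $C\setminus\Omega$ has its neighborhood in $N(C)\cup(\Omega\cap C)$, so it is a good component of $V\setminus\Omega$.

Otherwise let $v\in\Omega\cap I\cap C$ and take $X=N(v)$. This set meets $C$ and avoids $I$. It contains $N(C)$, since no fill edge is incident to $v$. Every component $C'\ne\{v\}$ of $C\setminus X$ is therefore a component of $V\setminus X$ with $N(C')\subseteq N(v)$. As $H$ has no edge between $v$ and $C'$, Lemma 6(i) shows that $C'$ is good. □

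Grzesik et al. [9, Theorem 2], extending [11], proved that a sufficient family of polynomial size can be computed in polynomial time for every $P_6$-free graph. Combining their theorem with Theorem 8 and the scaling from the proof of Theorem 3 gives:

**Corollary 9.** *$KCG$ admits an FPTAS on $P_6$-free conflict graphs, and in particular on $P_5$-free conflict graphs.*

## References

[1] T. Abrishami, M. Chudnovsky, M. Pilipczuk, P. Rzążewski, and P. Seymour. Induced subgraphs of bounded treewidth and the container method. arXiv:2003.05185.

[2] A. Berry, J.-P. Bordat, and O. Cogis. Generating all the minimal separators of a graph. *International Journal of Foundations of Computer Science*, 11(3):397–403, 2000.

[3] V. Bouchitté and I. Todinca. Treewidth and minimum fill-in: Grouping the minimal separators. *SIAM Journal on Computing*, 31(1):212–232, 2001.

[4] V. Bouchitté and I. Todinca. Listing all potential maximal cliques of a graph. *Theoretical Computer Science*, 276(1-2):17–32, 2002.

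[5] M. Chudnovsky, M. Pilipczuk, M. Pilipczuk, and S. Thomassé. On the maximum weight independent set problem in graphs without induced cycles of length at least five. *SIAM Journal on Discrete Mathematics*, 34(2):1472–1483, 2020.

[6] G.A. Dirac. On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 25:71–76, 1961.

[7] M. Farber. On diameters and radii of bridged graphs. *Discrete Mathematics*, 73(3):249–260, 1989.

[8] F.V. Fomin and Y. Villanger. Finding induced subgraphs via minimal triangulations. In *Proceedings of STACS 2010*, pages 383–394, 2010.

[9] A. Grzesik, T. Klimošová, M. Pilipczuk, and M. Pilipczuk. Polynomial-time algorithm for maximum weight independent set on $P_6$-free graphs. In *Proceedings of SODA 2019*, pages 1257–1271, 2019. Full version: arXiv:1707.05491.

[10] O.H. Ibarra and C.E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

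[11] D. Lokshtanov, M. Vatshelle, and Y. Villanger. Independent set in $P_5$-free graphs in polynomial time. In *Proceedings of SODA 2014*, pages 570–581, 2014.

[12] U. Pferschy and J. Schauer. The knapsack problem with conflict graphs. *Journal of Graph Algorithms and Applications*, 13(2):233–249, 2009.

[13] U. Pferschy and J. Schauer. Approximation of knapsack problems with conflict and forcing graphs. *Journal of Combinatorial Optimization*, 33(4):1300–1323, 2017. Statement numbers refer to the preprint version.
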